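# A Perturbed Minibatch Proximal Step Solves Sharp Convex Problems Exactly, with Critical Batchsize $\sqrt d$ up to a Logarithm

Claude

*Autonomous unpublished manuscript*

## 1 Literature Review

| Algorithm | Solution set | Stepsize | Batchsize $m$ | Iterations |
|---|---|---|---|---|
| Proximal point [2] | Any | Constant | Deterministic | Finite, exact |
| Sample average [3] | Singleton, or polyhedral data | – | Large enough | 1, exact |
| SPP [4] | Easy problems$^\dagger$ | Constant | 1 | $\log(1/\varepsilon)$ |
| SGD/SPL/SPP [5] | Any | Geometric | 1 | $\log(1/\varepsilon)$, up to a $\log\log$ factor |
| Restarted minibatch [1] | Any | Decaying | $e^{O(\sqrt{\log(1/\varepsilon)})}$ | $\sqrt{\log(1/\varepsilon)}$ stages |
| **Perturbed SPP, Theorem 1** | Any | Constant | $O(\kappa^2\sqrt d\log 2d)$ | **1, exact** |
| **Perturbed SPP, Theorem 2** | Worst case | Any preset schedule | $\le \kappa^2\sqrt d/640$ | $\Omega(\log(1/\varepsilon)/\log 2m)$ |

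Table 1: Sharp convex problems in $\mathbb R^d$ at constant confidence. SPP and SPL are the stochastic proximal point and prox-linear methods.

$\dagger$: all sample functions share a minimizer.

On a sharp convex function, the deterministic proximal point method terminates finitely [2]. The note [1] asks how much of this speed can be recovered with the minibatch method of [6], and how the batchsizes should be scheduled. The sample counts in [1] and [5] tend to infinity as $\varepsilon\to0$.

We find the batchsize at which finite termination returns. The sample functions are convex, and their Lipschitz constants have second moment at most $L^2$. Their mean is $\mu$-sharp, and $\kappa=L/\mu$. The solution set is an arbitrary closed convex set, and the samples need not share a minimizer.

- **Above the threshold.** Perturb the proximal center by a Gaussian vector. With a large enough stepsize and $O(\kappa^2\sqrt d\log 2d)$ samples, one step lands exactly in the solution set, with any prescribed constant probability (Theorem 1). Every constant stepsize gives finite termination with a suitable batchsize (Corollary 1).
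- **Below the threshold.** Let $d\ge1600$ and $\kappa\ge4$. If all batchsizes are at most $m\le\kappa^2\sqrt d/640$, then for every schedule fixed in advance there is a problem on which $T$ steps leave relative error at least $(21m)^{-18T}$, with probability at least $3/4$ (Theorem 2). The worst-case rate is then at best linear.
- **Without the perturbation.** No batchsize guarantees that one step is exact, even for $d=2$ (Proposition 1).

Exact recovery by sample averages goes back to Shapiro and Homem-de-Mello [3]. They treat a unique sharp minimizer, and piecewise linear problems with finitely many scenarios. Tian and Royset [7] obtain eventual exactness under conditions that give a Lipschitzian law of large numbers.

The closest work is that of Areces, Duchi and Sommers [8, 9], and the perturbation is their random tilt. They find points with a small population subgradient for general stochastic convex problems. On a sharp problem such a point is a minimizer, so exact solvability from finitely many samples already follows from their work. Our contribution is the threshold $\sqrt d$. Masking all the minibatch noise behind the tilt would take $m\gtrsim\kappa^2d$, and we know of no earlier bound sublinear in $d$ for general solution sets.

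The main new tool is Lemma 4, an exact inclusion for averages of random convex sets in a cone. Several other ideas are borrowed.

- Lemma 1 is the Bregman decomposition used in [10].
- Gaussian changes of measure for perturbed objectives are familiar from differential privacy; objective perturbation is due to [11].
- The walk to lower-dimensional faces in Lemma 2 is in the spirit of Carathéodory's theorem and of [12].
- Lemma 5 uses the inner-product test from tracing attacks [13].
- Proposition 1 adapts the missing-facet example of [8].

## 2 Preliminaries

Let $\mathcal X\subseteq\mathbb R^d$ be closed and convex. We study

$$\min_{x\in\mathcal X}\ f(x):=\mathbb E_\xi[f(x,\xi)],$$

with optimal value $f^*$ and nonempty solution set $\mathcal X^*$.

**Assumption 1.** Independent copies of $\xi$ are available, and $f(x,\cdot)$ is integrable for each $x$.

**Assumption 2.** Each $f(\cdot,\xi)$ is convex and $L(\xi)$-Lipschitz on $\mathbb R^d$, with $\mathbb E[L(\xi)^2]\le L^2$.

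**Assumption 3.** For some $0<\mu\le L$, we have $f(x)-f^*\ge\mu\operatorname{dist}(x,\mathcal X^*)$ for all $x\in\mathcal X$.

The starting point satisfies $\operatorname{dist}(x_0,\mathcal X^*)\le R$. A *schedule* is a deterministic sequence $(\gamma_t,m_t,\sigma_t)$ with $\gamma_t>0$ and $\sigma_t\ge0$. Step $t$ draws a fresh batch and an independent $\zeta_t\sim\mathcal N(0,\sigma_t^2I)$, and sets

$$c_t=x_{t-1}+\frac{\zeta_t}{\gamma_t},\qquad x_t=\arg\min_{y\in\mathcal X}\Big\{\frac1{m_t}\sum_{i=1}^{m_t}f(y,\xi_{t,i})+\frac{\gamma_t}2\|y-c_t\|^2\Big\}.\tag{1}$$

The stepsize is $1/\gamma_t$. Taking $\sigma_t=0$ gives the usual minibatch SPP.

We write $\Pi_S$ for the projection onto a closed convex set $S$, and $C,c$ for positive absolute constants. We use four standard facts.

**Fact 1** [14]. For a finite convex integrand with integrable values, every subgradient of the mean at a point is the mean of a measurable selection of subgradients at that point.

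**Fact 2** [15, §18]. Each point $u$ of a closed convex cone $N$ lies in the relative interior of exactly one face $F_u$. With $V_u=\operatorname{span}F_u$, we have $F_u=N\cap V_u$. Relative boundary points of $F_u$ lie in faces of smaller dimension.

It follows that a random vector $s\in N$ with mean $u$ lies in $F_u$ almost surely. Indeed, if $u$ is on the relative boundary of $N$, a proper supporting hyperplane at $u$ contains $s$ almost surely. Intersect $N$ with this hyperplane and repeat.

**Fact 3.** The mean of an integrable random vector with values in $S\subseteq\mathbb R^d$ is a convex combination of at most $d+1$ points of $S$.

**Fact 4.** Let $\bar w$ be the average of $m$ i.i.d. centered vectors with $\mathbb E\|w\|^2\le L^2$. Then $\mathbb P(\|\bar w\|>\rho)\le L^2/(m\rho^2)$. If $\|w\|\le2L$ almost surely, then $\mathbb P(\|\bar w\|>\rho)\le2e^{-m\rho^2/(8L^2)}$ [16].

## 3 Convex Optimization

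### 3.1 Separating the Noise

We first write the problem as an easy problem plus linear noise.

**Lemma 1** *There are random convex functions $\phi_\xi:\mathbb R^d\to[0,\infty)$ and random vectors $w_\xi$ with the following properties.*

1. *On $\mathcal X$, the function $f(\cdot,\xi)-\phi_\xi-\langle w_\xi,\cdot\rangle$ is constant.*
2. *Almost surely $\phi_\xi=0$ on $\mathcal X^*$. Moreover, $\mathbb E\phi_\xi\ge\mu\operatorname{dist}(\cdot,\mathcal X^*)$ on $\mathbb R^d$.*
3. *The Lipschitz constant of $\phi_\xi$ has second moment at most $(7L)^2$.*
4. *$\mathbb Ew_\xi=0$, $\mathbb E\|w_\xi\|^2\le L^2$, and $\|w_\xi\|\le L(\xi)+L$.*

**Proof** Fix $z\in\mathcal X^*$ and $g\in\partial f(z)$ with $\langle g,x-z\rangle\ge0$ on $\mathcal X$. By Fact 1, $g=\mathbb Eg_\xi$ with $g_\xi\in\partial f(z,\xi)$. Put $w_\xi=g_\xi-g$, which gives item 4, and put

$$h_\xi(x)=f(x,\xi)-f(z,\xi)-\langle w_\xi,x-z\rangle .$$

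On $\mathcal X$ we have $h_\xi(x)\ge\langle g,x-z\rangle\ge0$ and $\mathbb Eh_\xi=f-f^*$. Hence $h_\xi$ vanishes almost surely on a countable dense subset of $\mathcal X^*$. By continuity it vanishes on all of $\mathcal X^*$.

The function $h_\xi$ is Lipschitz with constant $L_\xi=2L(\xi)+L$. Define

$$\phi_\xi=h_\xi+(L_\xi+\mu)\operatorname{dist}(\cdot,\mathcal X).$$

Item 1 is immediate. We also have

$$\phi_\xi(x)\ge h_\xi(\Pi_{\mathcal X}x)+\mu\operatorname{dist}(x,\mathcal X)\ge0 .$$

Taking expectations and using Assumption 3 gives item 2. The Lipschitz constant of $\phi_\xi$ is at most $4L(\xi)+3L$, which gives item 3. □

### 3.2 Averages of Random Sets in a Cone

A proximal step lands at $y\in\mathcal X^*$ when a certain normal vector at $y$ is an average of sampled subgradients. We now study this event.

Let $N\subseteq\mathbb R^d$ be a closed convex cone and let $\Lambda\ge1$. Let $K=K(\xi)$ be a random compact convex set such that

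$$0\in K\subseteq N,\qquad \mathbb E\max_{s\in K}\|s\|^2\le\Lambda^2,\qquad\text{every unit vector of }N\text{ is the mean of a selection of }K.\tag{H}$$

Write $K_i=K(\xi_i)$ and $\bar K=\frac1m(K_1+\dots+K_m)$.

To represent a vector of $N$, we subtract sampled vectors from it one at a time. The remainder must stay in $N$, because (H) gives no control outside $N$. We therefore split the remainder into pieces that have room to move. Set

$$\omega=\frac1{3\sqrt d},\qquad \Psi(u)=\Big(1+\frac{\dim V_u}{d}\Big)\|u\|\quad(u\in N).$$

Then $\|u\|\le\Psi(u)\le2\|u\|$. Call a nonzero $u\in N$ *deep* if $u+a\in N$ for every $a\in V_u$ with $\|a\|\le\omega\|u\|$. Positive multiples of deep vectors are deep, and $\Psi$ is positively homogeneous.

**Lemma 2** *Every $u\in N$ is a sum of at most $d+1$ deep vectors $u_j$ with $\sum_j\Psi(u_j)\le\Psi(u)$.*

**Proof** We use induction on $\dim V_u$. The cases where $u$ is zero or deep are immediate.

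Otherwise, let $u+a$ be a point of the relative boundary of $F_u$ nearest to $u$. Then $\|a\|<\omega\|u\|$ and $u-a\in F_u$. Put $u^\pm=(u\pm a)/2$. We have

$$\|u^+\|+\|u^-\|\le\sqrt{\|u\|^2+\|a\|^2}\le\Big(1+\frac{\omega^2}{2}\Big)\|u\|,\qquad \frac{\|u\|}3\le\|u^\pm\|\le\frac{2\|u\|}3 .$$

Since $\dim V_{u^+}\le\dim V_u-1$ and $\dim V_{u^-}\le\dim V_u$,

$$\Psi(u^+)+\Psi(u^-)\le\Psi(u)+\omega^2\|u\|-\frac{\|u\|}{3d}\le\Psi(u).$$

Decompose $u^+$ by induction. If $u^-$ is deep, keep it. If its face has smaller dimension, decompose it by induction. Otherwise split it in the same way and continue.

The remainder shrinks by a factor of at least $3/2$ at each split. We obtain a finite or absolutely convergent sum $u=\sum_ju_j$ of deep vectors with $P:=\sum_j\Psi(u_j)\le\Psi(u)$.

Finally, $u/P$ is the mean of the points $u_j/\Psi(u_j)$ under the weights $\Psi(u_j)/P$. Fact 3 reduces the number of terms to $d+1$ without changing $P$. □

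**Lemma 3** *Assume (H) and put $\theta_*=1/(12\Lambda^2\sqrt d)$. For each fixed $u\in N$ with $\|u\|\le1/8$,*

$$\mathbb P\Big(\operatorname{dist}(u,\bar K)>2e^{-\theta_*m/4}\Big)\le e^{-m/(210\Lambda^2)} .$$

**Proof** We may assume $u\ne0$. Put $\tau=e^{-\theta_*m/4}$. We maintain a finite list of deep vectors, and write $P_i$ for the sum of their $\Psi$-values after $i$ samples. Lemma 2 gives an initial list with sum $u$ and $P_0\le1/4$.

*One update.* Let $(u_j)$ be the list before sample $i$, and put $e_j=u_j/\|u_j\|$. By (H) and Fact 2, there are selections $s_j(\xi)\in K(\xi)\cap V_{u_j}$ with mean $e_j$. Truncate them:

$$\tilde s_j=s_j\,\mathbb I\{\|s_j\|\le4\Lambda^2\}\in K.$$

Then $\|\mathbb E\tilde s_j-e_j\|\le\mathbb E\|s_j\|^2/(4\Lambda^2)\le1/4$.

Choose a finite partition of the sample space on whose cells every $\tilde s_j$ varies by at most $\tau$. Let $\bar s_j$ be the conditional mean of $\tilde s_j$ on the cells. This leaves only finitely many possible lists at each time, so all our choices are measurable. We have

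$$\bar s_j\in V_{u_j},\qquad \|\bar s_j\|\le4\Lambda^2,\qquad \mathbb E\|\bar s_j\|^2\le\Lambda^2,\qquad \mathbb E\langle e_j,\bar s_j\rangle\ge\tfrac34 .$$

Now set

$$\theta_i=\frac1{mP_{i-1}+1/\theta_*},\qquad u_j'=u_j-\theta_i\|u_j\|\,\bar s_j(\xi_i).$$

Since $4\Lambda^2\theta_i\le\omega$ and $u_j$ is deep, $u_j'$ is a nonzero point of $F_{u_j}$. Using $\sqrt{1+x}\le1+x/2$, we get

$$\Psi(u_j')\le\Psi(u_j)\,\|e_j-\theta_i\bar s_j\|\le\Psi(u_j)(1-\theta_iz_j),\qquad z_j:=\langle e_j,\bar s_j\rangle-\frac{\theta_i}2\|\bar s_j\|^2 .$$

Decompose each $u_j'$ by Lemma 2 to form the next list. With $Z_i=\sum_j\Psi(u_j)z_j/P_{i-1}$, this gives

$$0<P_i\le P_{i-1}(1-\theta_iZ_i).\tag{2}$$

*Concentration.* We have $|z_j|\le\frac76\|\bar s_j\|$, and $Z_i$ is a convex combination of the $z_j$. Conditionally on the past,

$$\mathbb EZ_i\ge\frac34-\frac{\theta_*\Lambda^2}2\ge\frac23,\qquad |Z_i|\le\frac{14}3\Lambda^2,\qquad \mathbb EZ_i^2\le\frac{49}{36}\Lambda^2 .$$

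Take $t=1/(20\Lambda^2)$ and use $e^{-x}\le1-x+x^2$ for $|x|\le1$. The conditional mean of $e^{-tZ_i}$ is at most $e^{-431t/720}$. Markov's inequality gives

$$\mathbb P\Big(\sum_{i=1}^mZ_i<\frac m2\Big)\le e^{-71tm/720}\le e^{-m/(210\Lambda^2)} .$$

*Decay of the remainder.* Let $\varphi(P)=mP+\theta_*^{-1}\log P$, an increasing function. By (2) and $\log(1-x)\le-x$,

$$\varphi(P_i)\le\varphi(P_{i-1})-\theta_iZ_i\big(mP_{i-1}+\theta_*^{-1}\big)=\varphi(P_{i-1})-Z_i .$$

Also $\varphi(P_0)\le m/4$. On the event $\sum_iZ_i\ge m/2$, we obtain $\theta_*^{-1}\log P_m\le\varphi(P_m)\le-m/4$. That is, $P_m\le\tau$.

At time $i$ we subtracted the vector $\theta_i\sum_j\|u_j\|\bar s_j(\xi_i)$. Its coefficients sum to at most $\theta_iP_{i-1}\le1/m$. Since $K_i$ is convex and contains $0$ and every $\tilde s_j(\xi_i)$, this vector is within $\tau/m$ of $K_i/m$. Therefore $\operatorname{dist}(u,\bar K)\le P_m+\tau\le2\tau$. □

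The same decomposition turns this approximation into an exact inclusion.

**Lemma 4** *Assume (H) and $m\ge48\Lambda^2\sqrt d\log(144d)$. For each fixed $v\in N$ with $\|v\|\le1/24$,*

$$\mathbb P(v\notin\bar K)\le4d^2e^{-m/(210\Lambda^2)} .$$

**Proof** By Lemma 2, $v$ is a convex combination of $0$ and at most $d+1$ deep vectors of norm $1/12$. The set $\bar K$ is convex and contains $0$, so it suffices to show that it contains each of these vectors.

Let $b$ be one of them, and let $(a_l)$ be an orthonormal basis of $V_b$. The points

$$b_l^\pm=b\pm\frac{\omega}{12}a_l$$

lie in $F_b$ and have norm at most $1/9$. By Fact 2, the random set $K\cap V_b$ satisfies (H) for the cone $F_b$. Apply Lemma 3 to this set and each $b_l^\pm$.

By the assumption on $m$, we have $2e^{-\theta_*m/4}\le1/(72d)$. Outside an event of probability $2d\,e^{-m/(210\Lambda^2)}$, there are thus points $g_l^\pm\in\bar K\cap V_b$ with $\|g_l^\pm-b_l^\pm\|\le1/(72d)$.

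Every unit vector $a\in V_b$ has a coordinate of absolute value at least $1/\sqrt d$ in the basis $(a_l)$. Hence

$$\max_{l,\pm}\langle a,g_l^\pm-b\rangle\ge\frac{\omega}{12\sqrt d}-\frac1{72d}=\frac1{72d}>0 .$$

By separation in $V_b$, the point $b$ lies in the convex hull of the $g_l^\pm$, and so in $\bar K$. A union bound over $b$, with $2d(d+1)\le4d^2$, finishes the proof. □

### 3.3 Termination with Constant Stepsize

Lemma 4 concerns a normal vector chosen before the batch. In (1), the noise moves the landing point, so the relevant normal vector depends on the batch. The perturbation limits this dependence.

**Theorem 1** *Suppose Assumptions 1–3 hold and let $\delta\in(0,1)$. Put $\nu=1/\delta$. If $L(\xi)\le L$ almost surely, we may instead put $\nu=\log(2/\delta)$. Take one step of (1) with*

$$\gamma\le\frac{\mu}{100R},\qquad \sigma=\frac{\mu}{100\sqrt{d+2\log(4/\delta)}},\qquad m\ge C\kappa^2\Big(\sqrt d\log(2d)+\sqrt{d\nu}+\nu\Big).$$

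*Then $x_1\in\mathcal X^*$ with probability at least $1-\delta$.*

**Proof** Let $S$ denote the batch. Let $\bar\phi$ and $\bar w$ be the batch averages of $\phi_\xi$ and $w_\xi$ from Lemma 1. Put $\Lambda=7\kappa$ and $D=d+2\log(4/\delta)$.

For $u\in\mathbb R^d$, define

$$p_S(u)=\arg\min_{y\in\mathbb R^d}\Big\{\bar\phi(y)+\frac\gamma2\Big\|y-x_0-\frac u\gamma\Big\|^2\Big\},\qquad y(u)=\Pi_{\mathcal X^*}\Big(x_0+\frac u\gamma\Big),$$

and

$$A_S=\{u:\ \|u\|\le\mu/32,\ p_S(u)\ne y(u)\}.$$

Suppose $u=\zeta-\bar w$ satisfies $p_S(u)=y(u)$. This point lies in $\mathcal X$, so item 1 of Lemma 1 shows that it also solves (1). In that case $x_1=y(u)\in\mathcal X^*$.

*A fixed $u$.* Let $\|u\|\le\mu/32$ and $y=y(u)$. Let $N$ be the normal cone of $\mathcal X^*$ at $y$. The vector $v=\gamma(x_0-y)+u$ belongs to $N$, and

$$\|v\|\le\gamma R+\|u\|\le\mu/24 .$$

We check (H) for $K=\partial\phi_\xi(y)/\mu$. Since $\phi_\xi$ is nonnegative and vanishes on $\mathcal X^*$, we have $0\in K\subseteq N$. The moment bound is item 3 of Lemma 1. For a unit vector $e\in N$,

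$$\mathbb E\phi_\xi(x)\ge\mu\operatorname{dist}(x,\mathcal X^*)\ge\mu\langle e,x-y\rangle\qquad\text{for all }x.$$

So $\mu e$ is a subgradient of $\mathbb E\phi_\xi$ at $y$, and Fact 1 supplies the required selection.

If $v/\mu\in\bar K$, then $v\in\partial\bar\phi(y)$. This is the optimality condition for $p_S(u)=y$. Lemma 4 therefore gives

$$\mathbb P_S(u\in A_S)\le4d^2e^{-m/(210\Lambda^2)}\qquad\text{for every }u\in\mathbb R^d.\tag{3}$$

*Change of measure.* The likelihood ratio of $\mathcal N(-w,\sigma^2I)$ to $\mathcal N(0,\sigma^2I)$ has second moment $e^{\|w\|^2/\sigma^2}$. For a fixed batch, Cauchy–Schwarz gives

$$\mathbb P_\zeta(\zeta-\bar w\in A_S)\le e^{\|\bar w\|^2/(2\sigma^2)}\,\mathbb P_\zeta(\zeta\in A_S)^{1/2}.$$

Set

$$\rho^2=\min\Big\{\frac{\mu^2}{64^2},\ \frac{\sigma^2m}{420\Lambda^2}\Big\}.$$

Average over $S$, and apply Jensen's inequality, Fubini's theorem and (3). This yields

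$$\mathbb P\big(\|\bar w\|\le\rho,\ \zeta-\bar w\in A_S\big)\le e^{m/(840\Lambda^2)}\cdot2d\,e^{-m/(420\Lambda^2)}=2d\,e^{-m/(840\Lambda^2)}\le\frac\delta2 .$$

*The remaining events.* By the choice of $\sigma$ and $m$,

$$\frac{m\rho^2}{L^2}\ge c\min\Big\{\frac m{\kappa^2},\ \frac{m^2}{\kappa^4D}\Big\}\ge24\nu$$

when $C$ is large enough. Fact 4 then gives $\mathbb P(\|\bar w\|>\rho)\le\delta/4$, for either choice of $\nu$.

Gaussian concentration gives $\|\zeta\|\le\sigma\sqrt{2D}\le\mu/64$ with probability at least $1-\delta/4$.

Outside these three events, $\|\zeta-\bar w\|\le\mu/32$ and $\zeta-\bar w\notin A_S$. Hence $x_1\in\mathcal X^*$. □

**Remark 1** The exponent $1/2$ appears twice. In Lemma 2, room of relative size $1/\sqrt d$ costs only a constant factor. In the change of measure, the cost $e^{O(\kappa^2d/m)}$ is paid for by the failure probability $e^{-cm/\kappa^2}$ once $m\gtrsim\kappa^2\sqrt d$.

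**Remark 2** The proof shows that $x_1$ is the exact projection of $x_0+(\zeta-\bar w)/\gamma$ onto the unknown set $\mathcal X^*$. Solving the strongly convex subproblem to distance $\varepsilon$ thus solves the stochastic problem to distance $\varepsilon$, with a batch whose size does not depend on $\varepsilon$.

**Corollary 1** *Suppose Assumptions 1–3 hold. Fix any $\gamma>0$ and let $T=\lceil2\gamma R/\mu\rceil+1$. Run (1) with constant $\gamma$, and with $\sigma$ and $m$ chosen as in Theorem 1 for failure probability $\delta/T$. Then $x_T\in\mathcal X^*$ with probability at least $1-\delta$.*

**Proof** Condition on $c_t$. Let $p$ minimize $f+\frac\gamma2\|\cdot-c_t\|^2$ over $\mathcal X$.

Suppose $p\notin\mathcal X^*$, and let $e$ be the unit vector in the direction $p-\Pi_{\mathcal X^*}p$. Optimality of $p$ and sharpness give $\gamma\langle c_t-p,e\rangle\ge\mu$. Since $e$ is normal to $\mathcal X^*$ at $\Pi_{\mathcal X^*}p$,

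$$\operatorname{dist}(c_t,\mathcal X^*)\ge\langle e,c_t-\Pi_{\mathcal X^*}p\rangle\ge\operatorname{dist}(p,\mathcal X^*)+\mu/\gamma .$$

In either case, write $\gamma(c_t-p)=s+n$ with $s\in\partial f(p)$ and $n$ normal to $\mathcal X$ at $p$. By Fact 1, $s$ is the mean of a selection of $\partial f(p,\xi)$. Let $\bar s$ be the batch average of this selection. Then $p$ solves the minibatch subproblem with center $c_t+(\bar s-s)/\gamma$. Proximal maps are nonexpansive, so

$$\operatorname{dist}(x_t,\mathcal X^*)\le\Big(\operatorname{dist}(c_t,\mathcal X^*)-\frac\mu\gamma\Big)_++\frac{\|\bar s-s\|}\gamma .\tag{4}$$

With probability at least $1-\delta/T$, we have $\|\zeta_t\|\le\mu/64$ and $\|\bar s-s\|\le\mu/100$. The distance then either drops by $\mu/(2\gamma)$ or ends at most $\mu/(100\gamma)$. After $T-1$ such steps it is at most $\mu/(100\gamma)$, and Theorem 1 applies to the last step. □

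### 3.4 Optimal Choice for the Batchsize

We now show that a longer run or a different schedule cannot replace the batchsize $\kappa^2\sqrt d$. For a radius $r>0$ and a unit vector $z$, let

$$h(x,z)=\max\Big\{0,\ \max_{\|n\|=1,\ \langle n,z\rangle\le0}\big(\langle n,x\rangle-r\big)\Big\}.$$

This function is convex and $1$-Lipschitz, and it vanishes on the ball $\{\|x\|\le r\}$. It enforces half of the tangent halfspaces of the ball. The linear noise $-\langle z,x\rangle$ pushes towards the half that it does not enforce.

**Lemma 5** *Let $d\ge2$, and let $z_1,\dots,z_M$ be independent and uniform on the unit sphere. Fix $x\in\mathbb R^d$ and $\alpha\ge16Mr$, and let*

$$y=\arg\min_{y'}\Big\{\frac1M\sum_{i=1}^M\big(h(y',z_i)-\langle z_i,y'\rangle\big)+\frac{\|y'-x\|^2}{2\alpha}\Big\}.$$

*Then*

$$\mathbb P\Big(\|y\|\le r\Big(1+\frac1{128M^2}\Big)\Big)\le\frac{24M^2}d .$$

**Proof** Put $a=x/\alpha$ and $u=a+\frac1M\sum_iz_i$. The optimality condition is

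$$u=\frac y\alpha+\frac1M\sum_it_in_i,\qquad t_i\in[0,1].$$

When $t_i>0$, the vector $n_i$ is a convex combination of unit vectors $n$ with $\langle n,z_i\rangle\le0$ and $\langle n,y\rangle\ge r$.

Suppose that the event in the statement occurs. Then $\|y\|/\alpha\le1/(8M)$, and every such $n$ is within $1/(8M)$ of $y/\|y\|$. If $t_i,t_j>0$, it follows that

$$\langle n_j,z_i\rangle\le\|n_j-n_i\|\le\frac1{4M}.$$

Thus $t_i>0$ implies $\langle u,z_i\rangle\le3/(8M)$. Consequently

$$\|u\|\le p+\frac1{8M},\qquad p:=\frac1M\,\#\Big\{i:\ \langle u,z_i\rangle\le\frac1{2M}\Big\}.\tag{5}$$

We show that (5) is unlikely. Let $b^2=\mathbb E\|u\|^2=\|a\|^2+1/M$. A direct computation gives

$$\operatorname{Var}(\|u\|^2)=\frac{4\|a\|^2}{Md}+\frac{2(M-1)}{M^3d}\le\frac{2b^4}d .$$

So $\|u\|\ge b/\sqrt2$ except with probability $8/d$. Since $b\ge1/M$, inequality (5) then forces $p\ge b/2$. This is impossible if $b>2$.

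We have $\langle u,z_i\rangle=1/M+\langle u-z_i/M,z_i\rangle$, and $u-z_i/M$ is independent of $z_i$. The last inner product therefore has second moment at most $b^2/d$. Chebyshev's inequality gives $\mathbb Ep\le4M^2b^2/d$.

For $b\le2$, Markov's inequality now gives $\mathbb P(p\ge b/2)\le16M^2/d$. Adding $8/d$ proves the claim. □

**Theorem 2** *Let $d\ge1600$ and $\kappa=L/\mu\ge4$. Fix $x_0$, $R>0$, and any schedule of $T\ge1$ steps with*

$$m:=\max_tm_t\le\frac{\kappa^2\sqrt d}{640}.$$

*There is a problem on $\mathcal X=\mathbb R^d$ satisfying Assumptions 1–3, with $\operatorname{dist}(x_0,\mathcal X^*)=R$, for which method (1) satisfies*

$$\mathbb P\Big(\operatorname{dist}(x_T,\mathcal X^*)\ge R\,(21m)^{-18T}\Big)\ge\frac34 .$$

**Proof** *The problem.* Put $q=16/\kappa^2$. Let $\xi=(z,B)$, where $z$ is uniform on the sphere and $B$ is an independent Bernoulli variable with mean $q$. Define

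$$f(x,\xi)=\frac{2\mu B}q\big(h(x,z)-\langle z,x\rangle\big).$$

The Lipschitz constant $4\mu B/q$ has second moment $L^2$. For $\|x\|>r$, the vector $n=x/\|x\|$ is admissible in $h$ with probability $1/2$. Hence $f(x)\ge\mu(\|x\|-r)_+$, and $f=0$ on the ball of radius $r$. This ball is $\mathcal X^*$. Once $r$ is chosen, we place the origin so that $\|x_0\|=R+r$.

*The radius.* Put $\Gamma=2^{13}m^3$. Associate two scales with each step:

$$\alpha_t=\frac{2\mu}{qm_t\gamma_t},\qquad\beta_t=\frac{\sigma_t\sqrt d}{\gamma_t}.$$

For $j\ge0$, let $n_j$ count how many of these $2T$ scales lie in $[R\Gamma^{-2j-2},R\Gamma^{-2j})$. Let $k\ge0$ be the largest integer with $n_0+\dots+n_{k-1}\ge k$. Then $k\le2T$, and maximality gives $n_{k+i}\le i$ for all $i\ge0$.

Choose $r=R\Gamma^{-2k-1}$. The scales smaller than $\Gamma r$ sum to at most

$$\Gamma r\sum_{i\ge1}i\,\Gamma^{-2i}\le\frac{2r}\Gamma.\tag{6}$$

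*Classifying the steps.* Condition on all the Bernoulli variables. Let $M_t$ count the samples with $B=1$ in batch $t$. If $M_t=0$, then $x_t=c_t$. Otherwise, step $t$ is the problem of Lemma 5 with $x=c_t$ and $\alpha=M_t\alpha_t$. In both cases,

$$\|x_t-c_t\|\le2M_t\alpha_t.$$

Say that step $t$ has *type I* if $M_t\ge1$ and $\alpha_t\ge\Gamma r$. Say that it has *type II* if it is not of type I and $\beta_t\ge\Gamma r$. Let $\tau$ be the last step of either type, with $\tau=0$ if there is none. The Bernoulli variables determine $\tau$.

Put $\eta=1/(128m^2)$. We bound the probability that $\|x_\tau\|<r(1+\eta)$.

- If $\tau=0$, the probability is zero, since $R\ge r$.
- If step $\tau$ has type I, Lemma 5 bounds it by $24M_\tau^2/d$.
- If step $\tau$ has type II, condition also on $x_{\tau-1}$. Then $\|c_\tau\|^2$ has mean $b^2\ge\beta_\tau^2$ and variance at most $2b^4/d$. So $\|c_\tau\|\ge\Gamma r/2$ except with probability $8/d$. By (6), $\|x_\tau-c_\tau\|\le4mr/\Gamma$, and hence $\|x_\tau\|\ge2r$.

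Now average over the Bernoulli variables. Given that $\tau=t$ and that this step has type I, $M_t$ is a binomial variable conditioned to be positive. It is stochastically dominated by $1+\operatorname{Bin}(m,q)$, whose second moment is at most $2(1+qm)^2$. Our assumptions give $1+qm\le\sqrt d/20$. Therefore

$$\mathbb P\big(\|x_\tau\|<r(1+\eta)\big)\le\frac{48(1+qm)^2}d\le\frac18 .$$

*The later steps.* Each step $t>\tau$ has $\beta_t<\Gamma r$, and either $M_t=0$ or $\alpha_t<\Gamma r$. Its expected length is at most $\beta_t+2M_t\alpha_t$. By (6),

$$\mathbb E\|x_T-x_\tau\|\le\frac{4mr}\Gamma.$$

Markov's inequality gives $\|x_T-x_\tau\|\le\eta r/2$ with probability at least $7/8$. So, with probability at least $3/4$,

$$\operatorname{dist}(x_T,\mathcal X^*)\ge\frac{\eta r}2\ge R\,\Gamma^{-4T-2}\ge R\,(21m)^{-18T}.\qquad\square$$

**The Best Schedule**

We return to the scheduling question of [1], for method (1). Let $0<\varepsilon<R$. Let $m^*$ be the smallest possible maximum batchsize of a schedule that has at most $T$ steps and reaches distance $\varepsilon$ with probability at least $3/4$ on every problem satisfying Assumptions 1–3. For $d\ge1600$ and $\kappa\ge4$,

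$$\min\Big\{\frac{\kappa^2\sqrt d}{640},\ \frac1{21}\Big(\frac R\varepsilon\Big)^{\frac1{18T}}\Big\}\ \le\ m^*\ \le\ C\kappa^2\min\Big\{\sqrt d\log(2d),\ T\Big(\frac R\varepsilon\Big)^{\frac2T}\Big\}.$$

The lower bound is Theorem 2, and the first upper bound is Theorem 1.

For the second upper bound, take $\sigma_t=0$, $R_t=R(\varepsilon/R)^{t/T}$ and $\gamma_t=\mu/R_{t-1}$. If the distance before step $t$ is at most $R_{t-1}$, then (4) and Fact 4 show that it exceeds $R_t$ afterwards with probability at most $\kappa^2(R/\varepsilon)^{2/T}/m$. A union bound completes the argument.

Thus the required batchsize grows like $(R/\varepsilon)^{\Theta(1/T)}$, up to factors in $\kappa$ and $T$, until it reaches the threshold. Beyond that point it no longer depends on $\varepsilon$.

**No Perturbation**

**Proposition 1** *For every $m\ge1$, $\gamma>0$ and $R>0$, there is a problem on $\mathbb R^2$ satisfying Assumptions 1–3 with $\mu=1/2$, $L=2$ and $\operatorname{dist}(x_0,\mathcal X^*)=R$, on which one step of (1) with $\sigma=0$ misses $\mathcal X^*$ with probability one.*

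**Proof** Let $\xi$ be uniform on $\{1,\dots,2m\}$ and let $x_0=(1+R,0)$. Put

$$w_j=(m+1)^{-j}-\mathbb E[(m+1)^{-\xi}].$$

Different multisets $S$ of $m$ indices have different averages $\bar w_S$, by uniqueness of expansions in base $m+1$. The points $c_S=(1+R,-\bar w_S/\gamma)$ therefore have distinct directions $n_S=c_S/\|c_S\|$. Choose pairwise disjoint small open arcs $I_S\ni n_S$ of the unit circle.

Define $f(x,j)=h_j(x)+w_jx^{(2)}$, where $x^{(2)}$ is the second coordinate and

$$h_j(x)=\max\Big\{0,\ \max\big\{\langle n,x\rangle-1:\ \|n\|=1,\ n\notin\textstyle\bigcup_{S\ni j}I_S\big\}\Big\}.$$

Each direction is excluded for at most $m$ of the $2m$ indices. Hence $\mathcal X^*$ is the unit disc, and $f$ is $\frac12$-sharp.

For the batch $S$, the step minimizes $\bar h+\frac\gamma2\|\cdot-c_S\|^2$, where $\bar h$ is the batch average of the $h_j$. Since $\bar h=0$ on the disc, a minimizer in the disc would have to be $n_S$. But $\bar h$ vanishes in a neighborhood of $n_S$, and $n_S\ne c_S$. So $n_S$ is not a minimizer. □

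**Remark 3** Theorems 1 and 2 match up to a factor $\log d$ at constant confidence under Assumption 2. If $L(\xi)\le L$ is required almost surely, taking $q=4/\kappa$ in the proof of Theorem 2 gives the threshold $c\kappa\sqrt d$. In that smaller class the power of $d$ is the same, but the power of $\kappa$ remains between one and two.

**Remark 4** Theorem 2 concerns the last iterate of (1) under schedules fixed in advance. It does not cover data-dependent stepsizes, averaged or extrapolated iterates, or arbitrary estimators. We leave open whether some other estimator can solve every problem in this class exactly with polylogarithmically many samples in $d$. We also make no claim for weakly convex sample functions, for which Lemma 1 is unavailable.

[1] "Stochastic Model-based Algorithm can be Accelerated by Minibatching for Sharp Functions." Note, September 2, 2021.

[2] Ferris, M. C. "Finite termination of the proximal point algorithm." *Mathematical Programming* 50 (1991): 359–366.

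[3] Shapiro, A., and T. Homem-de-Mello. "On the rate of convergence of optimal solutions of Monte Carlo approximations of stochastic programs." *SIAM Journal on Optimization* 11.1 (2000): 70–86.

[4] Asi, H., and J. C. Duchi. "Stochastic (approximate) proximal point methods: convergence, optimality, and adaptivity." *SIAM Journal on Optimization* 29.3 (2019): 2257–2290.

[5] Davis, D., D. Drusvyatskiy, and V. Charisopoulos. "Stochastic algorithms with geometric step decay converge linearly on sharp functions." *arXiv:1907.09547* (2019).

[6] Deng, Q., and W. Gao. "Minibatch and momentum model-based methods for stochastic weakly convex optimization." *NeurIPS* (2021).

[7] Tian, L., and J. O. Royset. "Lipschitzian SLLNs for random functions." *arXiv:2607.20411* (2026).

[8] Areces, F., J. C. Duchi, and M. Sommers. "Finding a stationary point of a stochastic convex problem." *arXiv:2607.06883* (2026).

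[9] Areces, F., J. C. Duchi, and M. Sommers. "Random tilts to find stationary points in stochastic convex optimization." *arXiv:2609.17798* (2026).

[10] Carmon, D., R. Livni, and A. Yehudayoff. "The sample complexity of ERMs in stochastic convex optimization." *arXiv:2311.05398* (2023).

[11] Chaudhuri, K., C. Monteleoni, and A. D. Sarwate. "Differentially private empirical risk minimization." *Journal of Machine Learning Research* 12 (2011): 1069–1109.

[12] Lovett, S., and R. Meka. "Constructive discrepancy minimization by walking on the edges." *SIAM Journal on Computing* 44.5 (2015): 1573–1582.

[13] Dwork, C., A. Smith, T. Steinke, J. Ullman, and S. Vadhan. "Robust traceability from trace amounts." *FOCS* (2015).

[14] Rockafellar, R. T., and R. J.-B. Wets. "On the interchange of subdifferentiation and conditional expectation for convex functionals." *Stochastics* 7 (1982): 173–182.

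[15] Rockafellar, R. T. *Convex Analysis*. Princeton University Press, 1970.

[16] Pinelis, I. "Optimum bounds for the distributions of martingales in Banach spaces." *Annals of Probability* 22.4 (1994): 1679–1706.
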